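# Directional Smoothness with Moving Sharp Directions: Optimal Rates and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a convex function can be minimized when its curvature is large in only a few directions at each point, and these directions change arbitrarily from point to point. Suppose the $j$-th largest Hessian eigenvalue is everywhere at most $L_j$, and a minimizer lies within distance $R$ of the start. For every sequence $(L_j)$, the number of gradient evaluations needed to reach accuracy $\epsilon$ is $\min_j j(1+R\sqrt{L_j/\epsilon})$, up to logarithmic factors. One method attains this bound without knowing the spectrum. It needs no continuity of the Hessian and allows the sharp directions to be non-smooth. The main step is a theorem that converts eigenvalue bounds into directional smoothness over steps of finite length. For $L_j=Lj^{-a}$, the optimal error after $N$ evaluations is $LR^2/N^{\max\{2,a\}}$ up to logarithms, so polynomial decay improves Nesterov's exponent exactly when $a>2$.

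## 1 Introduction

The standard theory of gradient methods describes the curvature of a convex function $f$ by one number, the Lipschitz constant $L$ of its gradient. With this information, $\Theta(R\sqrt{L/\epsilon})$ gradient evaluations are necessary and sufficient in high dimension (Nemirovski and Yudin, 1983; Nesterov, 1983). In practice, $L$ often reflects very few directions. Measured Hessians in machine learning have a handful of outlying eigenvalues above a much smaller bulk (Ghorbani et al., 2019).

Mishkin et al. (2024) replace $L$ by a *directional smoothness function* $M$, which satisfies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{M(x,y)}2\|y-x\|^2. \tag{1}$$
They prove rates in terms of the values of $M$ along the optimization path. These values are known only after the run, and their methods need not avoid the sharp directions. The Polyak step-size, for example, can behave like a constant step-size (He et al., 2025).

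We ask what can be guaranteed in advance if, at each $x$, the directional smoothness is small outside a few directions *that depend on $x$*. For quadratics the directions are fixed, and conjugate gradients pays for each once. In general, the sharp directions at a new point may be unrelated to all earlier ones. Even for one such direction per point, the bounds we know are polynomial in its curvature, the Lipschitz constant of $f$ or its Hessian, or the dimension.

We show that none of these costs is necessary. If the $j$-th eigenvalue is at most $L_j$ at every point, the optimal complexity is, up to logarithms,
$$N^*=\min_{j\ge1}\; j\Big(1+R\sqrt{L_j/\epsilon}\Big). \tag{2}$$
Our contributions are as follows.

**From Eigenvalues to Directional Smoothness.** If the $j$-th eigenvalue is at most $\ell$ near $x$, then steps of a given length from $x$ have directional smoothness $O(j\ell)$ on a subspace of codimension at most $2j-2$. Convexity alone forces this, however fast the eigenvectors turn.

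**Path-Dependent Bounds.** We give an accelerated method whose rate depends on two averages along its path: the number of sharp directions, and the smoothness in the remaining directions. The magnitude of the sharp curvature enters only through a logarithm.

**Adaptivity.** A search over one tuning parameter attains (2) for all spectra at once. We also obtain rates for strongly convex and non-convex problems.

**Lower Bounds.** We prove that (2) is optimal for every spectrum. For curvature at most $\ell$ outside $j-1$ directions, and with $\kappa=\ell R^2/\epsilon$, the results compare as follows.

| Assumption | Gradient evaluations |
|---|---|
| $f$ is quadratic (classical) | $O(j+\sqrt\kappa)$ |
| Directions move; the bound holds for finite steps | $\tilde\Theta(j+\sqrt{j\kappa})$ |
| Directions move; only the Hessian is bounded | $\tilde\Theta(j+j\sqrt\kappa)$ |

### 1.1 Additional Related Work

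The effect of outliers on conjugate gradients is classical (Axelsson and Lindskog, 1986). The closest work to ours is that of Liu et al. (2023), who propose point-wise eigenvalue decay as a measure of difficulty. They obtain near-optimal rates for quadratics, while their rates for general functions are polynomial in the Lipschitz constant of the Hessian. Doikov et al. (2024) precondition with leading Hessian eigenvectors and also require control of the Hessian's variation. Doikov and Rodomanov (2023) assume one curvature matrix for all points.

Two special cases of our setting have been studied. Obozov and Gasnikov (2026) give tight bounds in terms of $L$ and the dimension. Zhang and Sra (2025) treat piecewise smooth functions, with bounds that depend on the number of pieces.

Our method builds on the center-of-gravity method (Levin, 1965; Newman, 1965) and the null steps of bundle methods (Lemaréchal, 1975). Searching along the line to the center of a localization set was proposed by Bubeck and Lee (2016). For acceleration through exact searches, see Drori and Taylor (2018). Log-determinant bounds from Gaussian priors are familiar in online learning (Kakade and Ng, 2004). Our lower bound smooths a maximum of coordinates, following Guzmán and Nemirovski (2015), and hides it by the usual rotation argument (see Carmon et al., 2020). Its new ingredient is the choice of smoothing.

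## 2 Directional Smoothness Spectra

Unless stated otherwise, $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. Norms are Euclidean. An oracle call at $x$ returns $f(x)$ and a fixed subgradient, written $\nabla f(x)$. The smallest function satisfying (1) is the optimal point-wise smoothness of Mishkin et al. (2024),
$$H(x,y)=\frac{2\,[f(y)-f(x)-\langle\nabla f(x),y-x\rangle]}{\|y-x\|^2}.$$
Upper bounds stated with $H$ therefore hold for every directional smoothness function. We discard the worst directions as in the Courant–Fischer formula.

**Definition 2.1.** For $j\ge1$ and $\rho>0$, let
$$H_j(x,\rho)=\inf_E\ \sup_{v\in E,\ \|v\|=\rho}H(x,x+v),\qquad \lambda_j(x)=\inf_E\ \limsup_{v\in E,\ v\to0}H(x,x+v).$$
Here $E$ ranges over subspaces of codimension less than $j$, and $E=\{0\}$ gives the value zero.

If $f$ is twice differentiable, $\lambda_j(x)$ is the $j$-th largest eigenvalue of $\nabla^2f(x)$. The definition also covers kinks. Let $f$ be a finite maximum of convex $\ell$-smooth functions, of which at most $j$ are active at $x$. Taking $E$ orthogonal to the differences of their gradients shows $\lambda_j(x)\le\ell$. If there are only $j$ pieces in total, the same argument gives $H_j(x,\rho)\le\ell$.

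A bound on $\lambda_j$ has no obvious consequence for finite steps. A direction that is flat at $x$ may become sharp arbitrarily close to $x$. Our first result shows that this cannot happen in many directions at once.

**Theorem 2.2.** *If $\lambda_j(y)\le\ell$ whenever $\|y-x\|\le250\sqrt j\,\rho$, then*
$$H_{2j-1}(x,\rho)\le 6\cdot10^4\,j\,\ell .$$

The proof is in Appendix A; all other proofs are also in the appendices. It works with the approximate subgradients at $x$. If they contained a large simplex, the conjugate of $f$ would be nearly affine on it. Touching the conjugate from above by a paraboloid would then produce a point with $j$ large eigenvalues. Sections 4 and 5 together show that the factor $j$ is necessary, up to logarithms.

## 3 Path-Dependent Sub-Optimality Bounds

Our method uses a line search that returns an approximate subgradient.

**Lemma 3.1.** *Let $\xi>0$ and suppose $\|\nabla f\|\le G$ on the segment $[x,z]$. With at most $3+\log_2(1+2G\|z-x\|/\xi)$ oracle calls, bisection finds $y\in[x,z]$ and $p$ with $\|p\|\le G$ such that*
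$$f(u)\ge f(y)+\langle p,u-y\rangle-\xi\ \ \text{for all }u,\qquad \langle p,x-y\rangle\ge0,\qquad\langle p,z-y\rangle\ge0. \tag{3}$$

Given a Gaussian measure $\gamma$ and a convex set $K$ of positive measure, call $z$ a *center* of $K$ if every closed half-space containing $z$ holds at least one third of the mass of $K$. For a log-concave density, every half-space containing the centroid has mass at least $1/e$ (Lovász and Vempala, 2007). So the centroid of $\gamma$ restricted to $K$ is a center. Centers can also be estimated by sampling (Bertsimas and Vempala, 2004), and computing them takes no oracle calls.

> **Algorithm 1** (inputs $x_0$, $R$, positive integers $k,m$, tolerance $\xi$)
>
> Set $\sigma=2R/\sqrt{mk}$, $\gamma=\mathcal N(x_0,\sigma^2I)$ and $K=\mathbb R^d$. For $i=0,\dots,k-1$:
>
> 1. Repeat $m$ times: choose a center $z$ of $K$, obtain $(y,p)$ from the line search on $[x_i,z]$, and replace $K$ by $K\cap\{u:\langle p,u-z\rangle\le0\}$.
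> 2. Let $x_{i+1}$ have the lowest value among $x_i$ and these $m$ points $y$.

The set $K$ is kept between rounds, which produces acceleration. Within a round, all searches start at $x_i$, so only the sharp directions at that point matter. All queries lie within $3R$ of $x_0$ (Lemma B.1). From now on, $G$ is a bound on $\|\nabla f\|$ over this ball. It is always finite, the algorithm does not use it, and we may take $G=4LR$ when $f$ is $L$-smooth.

**Theorem 3.2.** *Run Algorithm 1. For any positive integers $j_0,\dots,j_{k-1}$, let $M_i=\sup_{0<\rho\le30\sigma}H_{j_i}(x_i,\rho)$. Let $\bar\jmath$ and $\bar M$ be the averages of the $j_i$ and the $M_i$. Then*
$$f(x_k)-f(x^*)\le\max\Big\{\frac{6400\,\bar MR^2}{mk^2},\ \ 5GR\,e^{-\min\{k,\;m/\bar\jmath\}/40},\ \ 2k\xi\Big\}. \tag{4}$$

The integers $j_i$ may be chosen after the run, and no relation is assumed between the subspaces at different iterates. The second term is negligible once $k$ and $m/\bar\jmath$ are logarithmically large. What remains is an accelerated rate in the average smoothness of the directions that were not discarded.

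## 4 Adaptive Rates

### 4.1 Exponential Search

The best $m$ depends on the spectrum, so we search for it. Given $R$ and $\epsilon\le GR$, proceed through $s=0,1,2,\dots$. At stage $s$, run Algorithm 1 from $x_0$ for each $m\in\{1,2,4,\dots,2^s\}$, with $k=2^s/m$ and $\xi=\epsilon/(2k)$. Keep the best point found. Below, $\tilde O$ hides powers of the logarithms of $GR/\epsilon$ and of the displayed bound.

**Theorem 4.1.** *The search has the following guarantees.*

1. *If $H_j(x,\rho)\le M$ for all $x$ and $\rho$, it finds an $\epsilon$-optimal point within $\tilde O\big(j+R\sqrt{jM/\epsilon}\big)$ oracle calls.*
2. *If $\lambda_j(x)\le L_j$ for all $x$ and $j$, where $L_j=\infty$ is allowed, it finds one within $\tilde O(N^*)$ oracle calls.*

Taking $j=1$ in (2) recovers Nesterov's rate, and $j=d+1$ recovers the $\tilde O(d)$ rate of cutting-plane methods. Taking $j=2$ shows that Nesterov's rate holds, up to logarithms, with the *second* eigenvalue in place of the first.

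The theorem also applies to a maximum of any number of convex $\ell$-smooth functions with at most $j$ active at each point. It gives $\tilde O(j+jR\sqrt{\ell/\epsilon})$ subgradient evaluations, with no access to the individual pieces.

### 4.2 Strongly Convex and Non-Convex Functions

Adding a multiple of $\|x\|^2$ shifts all eigenvalues equally, so the standard reductions preserve our assumption. In the next result, the constants are known to the method and $\tilde O$ hides logarithms of all of them.

**Proposition 4.2.** *Let $f$ be twice differentiable and $L$-smooth, but not necessarily convex. Suppose its $j$-th largest Hessian eigenvalue is at most $\ell\le L$ everywhere.*

1. *If $f$ is $\mu$-strongly convex with $0<\mu\le\ell$, then $\tilde O(j\sqrt{\ell/\mu})$ oracle calls suffice to find an $\epsilon$-optimal point.*
2. *If $\nabla^2f\succeq-\nu I$ with $0<\nu\le\ell$, and $f(x_0)-\inf f\le\Delta$, then for $\epsilon^2\le\nu\Delta$, $\tilde O(j\sqrt{\ell\nu}\,\Delta/\epsilon^2)$ calls suffice to find $x$ with $\|\nabla f(x)\|\le\epsilon$.*

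The second bound replaces $L$ by $j^2\ell$ in the $\tilde O(\sqrt{L\nu}\,\Delta/\epsilon^2)$ rate of Carmon et al. (2018).

## 5 Lower Bounds

In (2), the number of sharp directions multiplies the cost of the remaining problem. For quadratics the two costs add. The next theorem shows that this difference is unavoidable.

**Theorem 5.1.** *Let $(L_j)$ be any sequence in $[0,\infty]$, let $R,\epsilon>0$, and define $N^*$ by (2). Suppose $N=2^n$ satisfies*
$$60\,(n+1)^{3/2}N\le N^*.$$
*For every $d\ge2N$ and every deterministic method making fewer than $N$ oracle calls, there is a convex $f\in C^\infty(\mathbb R^d)$ such that:*

- *$\lambda_j(x)\le L_j$ for all $x$ and $j$;*
- *$f$ is $(6\sqrt N\epsilon/R)$-Lipschitz and has a minimizer within distance $R$ of $x_0$;*
- *the output of the method has error greater than $\epsilon$.*

*For every $D>0$ and all sufficiently large $d$, the same holds with probability at least $1/2$ for randomized methods whose queries and output stay within distance $D$ of $x_0$.*

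Thus $\Omega(N^*/\log^{3/2}N^*)$ calls are necessary, even for methods that know the spectrum. On the hard functions $GR/\epsilon\le6\sqrt N$, so the logarithms in Theorem 4.1 are only logarithms of $N^*$.

**Corollary 5.2.** *The following hold in high dimension, up to logarithmic factors.*

1. *The bound in Theorem 4.1(1) is optimal for every $j$ and $M$.*
2. *If $L_j=Lj^{-a}$ with $a\ge0$ and $\epsilon\le LR^2$, the optimal complexity is $(LR^2/\epsilon)^{1/\max\{2,a\}}$.*

On quadratics with this decay, conjugate gradients has error $O(LR^2/N^{2+a})$, so every $a>0$ helps. On general convex functions the exponent does not improve until $a$ exceeds 2.

## 6 Conclusion

We characterized the complexity of convex minimization under arbitrary point-wise bounds on the Hessian spectrum. A few sharp directions can be handled at a cost logarithmic in their curvature, even when they move freely. Their number then multiplies the complexity, and no method avoids this.

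Our results concern oracle calls. The constants are large, centers are expensive to compute, and we make no claim about practical running time. We leave open the logarithmic gaps and the optimality of the non-convex bound.

## A Proofs for Section 2

Normalize so that $x=0$ and $f(0)=0$. We may assume $\ell>0$, since the case $\ell=0$ follows by letting $\ell\downarrow0$. Set $\delta=3\cdot10^4j\ell\rho^2$. Then $\sqrt{2\delta/\ell}\le250\sqrt j\rho$, so $\lambda_j(y)\le\ell$ whenever $\|y\|^2\le2\delta/\ell$.

Let $f^*$ be the convex conjugate of $f$ and let $P=\{p:f^*(p)\le\delta\}$. This set is convex and closed. It is bounded because each $p\in P$ satisfies $\|p\|\le\delta+\max_{\|u\|\le1}f(u)$.

**Lemma A.1.** *Let $\Sigma\subseteq P$ be a simplex. Every $c\in\Sigma$ is within distance $\tau=\sqrt{6\ell\delta}$ of a face with at most $j$ vertices.*

*Proof.* Let $h=f+\frac\ell2\|\cdot\|^2$. Since $h$ is strongly convex, $h^*$ is finite and differentiable. Also $0\le h^*\le f^*\le\delta$ on $P$. Let $p$ maximize
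$$h^*(p)-\frac{\|p-c\|^2}{6\ell}$$
over $\Sigma$. Comparing with $c$ gives $\|p-c\|\le\tau$.

Suppose the smallest face containing $p$ has more than $j$ vertices. Its direction space $V$ has dimension at least $j$, and $p$ lies in its relative interior. Put $y=\nabla h^*(p)$, so that $p\in\partial h(y)$. Strong convexity and $h(0)=0$ give
$$\delta\ge h^*(p)=\langle p,y\rangle-h(y)\ge\tfrac\ell2\|y\|^2 .$$
Hence $\lambda_j(y)\le\ell$.

By stationarity, $y-(p-c)/(3\ell)$ is orthogonal to $V$. Maximality of $p$ therefore gives, for small $w\in V$,
$$h^*(p+w)\le h^*(p)+\langle y,w\rangle+\frac{\|w\|^2}{6\ell}.$$
For small $v\in V$, take $w=3\ell v$ in Fenchel's inequality:
$$h(y+v)\ge\langle p+w,y+v\rangle-h^*(p+w)\ge h(y)+\langle p,v\rangle+\tfrac{3\ell}2\|v\|^2 .$$
Adding the same inequality for $-v$ gives $f(y+v)+f(y-v)-2f(y)\ge2\ell\|v\|^2$. Equivalently,
$$H(y,y+v)+H(y,y-v)\ge4\ell .$$
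Every subspace of codimension less than $j$ contains a line of $V$. So $\lambda_j(y)\ge2\ell$, a contradiction. ∎

**Lemma A.2.** *All of $P$ lies within distance $84\sqrt{j\ell\delta}$ of an affine subspace of dimension at most $2j-2$.*

*Proof.* We may assume the affine hull of $P$ has dimension at least $2j-1$. Choose $p_1,\dots,p_{2j}\in P$ spanning a simplex $\Sigma$ of largest $(2j-1)$-dimensional volume, and let $w>0$ be its smallest height. Every point of $P$ is within distance $w$ of the affine hull of the corresponding facet, since otherwise replacing the opposite vertex would increase the volume. It remains to bound $w$.

Draw $c=\sum_i\alpha_ip_i$ uniformly from $\Sigma$, and fix a set $S$ of $j$ indices. The distance from $c$ to the affine hull of $\{p_i:i\in S\}$ is $\|\sum_{i\notin S}\alpha_iq_i\|$, where $q_i$ is the orthogonal displacement of $p_i$ from that hull.

The distance from $q_i$ to the span of the other $q$'s is a height of $\Sigma$, so it is at least $w$. By Gram–Schmidt, the map $(\alpha_i)_{i\notin S}\mapsto\sum_{i\notin S}\alpha_iq_i$ multiplies $j$-dimensional volume by at least $w^j$. The vector $(\alpha_i)_{i\notin S}$ has density
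$$\frac{(2j-1)!}{(j-1)!}\Big(1-\sum_{i\notin S}\alpha_i\Big)^{j-1}\le(2j)^j,$$
and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$.

By Lemma A.1, the distance is at most $\tau$ for some $S$. A union bound over the at most $4^j$ choices gives
$$1\le4^j(2j)^j(2\pi e/j)^{j/2}(\tau/w)^j .$$
Thus $w\le8\sqrt{2\pi ej}\,\tau\le84\sqrt{j\ell\delta}$. ∎

**Proof of Theorem 2.2.** Let $E$ be the orthogonal complement of the direction space in Lemma A.2, so $E$ has codimension less than $2j-1$. Let $g=\nabla f(0)$, and note that $f^*(g)=0$. For $v\in E$ with $\|v\|=\rho$ and every $p\in P$,
$$\langle p-g,v\rangle\le168\sqrt{j\ell\delta}\,\rho<\delta. \tag{5}$$
Put $g'=\nabla f(v)$ and $a=\langle g'-g,v\rangle$. Convexity gives $\langle g,v\rangle\le f(v)\le\langle g',v\rangle$. Hence
$$f^*(g')=\langle g',v\rangle-f(v)\le a\qquad\text{and}\qquad f(v)-\langle g,v\rangle\le a .$$
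If $a\ge\delta$, convexity of $f^*$ puts $p=g+(\delta/a)(g'-g)$ in $P$. This contradicts (5), because $\langle p-g,v\rangle=\delta$. So $a<\delta$, and $H(0,v)\le2\delta/\rho^2=6\cdot10^4j\ell$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.1.** Let $v=z-x$. If $\langle\nabla f(x),v\rangle\ge0$, return $(x,\nabla f(x))$. If $\langle\nabla f(z),v\rangle\le0$, return $(z,\nabla f(z))$. Otherwise bisect, keeping endpoints $a,b$ with $\langle\nabla f(a),v\rangle<0\le\langle\nabla f(b),v\rangle$, until
$$\langle\nabla f(b)-\nabla f(a),b-a\rangle\le\xi .$$
The left side is at most $2G\|b-a\|$, which gives the stated number of calls. For every $u$, convexity gives
$$f(u)\ge f(a)+\langle\nabla f(a),b-a\rangle+\langle\nabla f(b),u-b\rangle\ge f(a)+\langle\nabla f(b),u-a\rangle-\xi .$$
So with $y=a$, both $\nabla f(a)$ and $\nabla f(b)$ satisfy the first inequality in (3). Return $y=a$ and the convex combination $p$ of these two vectors that is orthogonal to $v$. ∎

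Write $T=mk$, and let $z_t,p_t$ for $t=1,\dots,T$ be the centers and cut vectors of Algorithm 1.

**Lemma B.1.** *All queries lie within distance $3R$ of $x_0$. Moreover, suppose $u_t$ is a positive multiple of $p_t$ with $\langle u_t,z_t-x^*\rangle\ge\sigma$ for every $t$. Then $Q=I+4\sum_tu_tu_t^\top$ satisfies $\log\det Q\ge0.46\,T$.*

*Proof.* Each cut keeps at least one third of the mass. So the half-space $\{u:\langle z_t-x_0,u-z_t\rangle\ge0\}$ has $\gamma$-measure at least $3^{-T}$. Its measure is also at most $\exp(-\|z_t-x_0\|^2/2\sigma^2)$. Hence $\|z_t-x_0\|^2\le8R^2\log3<9R^2$. Every query is a convex combination of $x_0$ and centers, which proves the first claim.

Under the second hypothesis each $p_t$ is non-zero, so the final set satisfies $\gamma(K)\le(2/3)^T$. It also contains $x^*+\sigma Z$, where
$$Z=\{\zeta:|\langle u_t,\zeta\rangle|\le1\text{ for all }t\}.$$
Let $\gamma_0$ be the standard Gaussian measure. Since $Z$ is symmetric, pairing $\zeta$ with $-\zeta$ gives
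$$\gamma(K)\ge e^{-R^2/2\sigma^2}\gamma_0(Z)=e^{-T/8}\gamma_0(Z).$$
Since $Q\succeq I$, comparing densities gives $\gamma_0(Z)\ge(\det Q)^{-1/2}\,\mathbb P(\zeta\in Z)$ for $\zeta\sim\mathcal N(0,Q^{-1})$.

Šidák's inequality (1967) states that centered jointly Gaussian variables satisfy $\mathbb P(|X_t|\le1\text{ for all }t)\ge\prod_t\mathbb P(|X_t|\le1)$. Each $\langle u_t,\zeta\rangle$ has variance $u_t^\top Q^{-1}u_t\le1/4$, so $\mathbb P(\zeta\in Z)\ge0.954^T$. Combining these bounds,
$$\log\det Q\ge2T\big(\log1.5-\tfrac18+\log0.954\big)\ge0.46\,T. \qquad ∎$$

**Proof of Theorem 3.2.** Let $\delta_i=f(x_i)-f(x^*)$, a non-increasing sequence with $\delta_0\le GR$. Let $q=\min\{k,m/\bar\jmath\}$. If $q<60$, the second term in (4) exceeds $GR$. So we may assume that $q\ge60$, $\bar M<\infty$ and $\delta_k>2k\xi$. Set
$$\Gamma=GR/\delta_k\ge1,\qquad\theta_i=\delta_i-\delta_{i+1}+\xi\in(0,\delta_i].$$

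*Step 1: the cuts keep a margin from $x^*$.* Consider a triple $(z,y,p)$ from round $i$. By (3) and $f(y)\ge f(x_{i+1})$,
$$\langle p,z-x^*\rangle\ge\langle p,y-x^*\rangle\ge\delta_{i+1}-\xi\ge\delta_{i+1}/2 .$$
So Lemma B.1 applies to the vectors $u=2\sigma p/\delta_{i+1}$.

*Step 2: the cuts of one round lie near a small subspace.* Inequalities (3) also give
$$f(x_i+v)\ge f(x_i)+\langle p,v\rangle-\theta_i\quad\text{for all }v. \tag{6}$$
Let $M'=M_i+2\theta_i/(30\sigma)^2$ and $\rho=\sqrt{2\theta_i/M'}\le30\sigma$. Since $M'>M_i$, there is a subspace $E$ of codimension less than $j_i$ on which $H(x_i,x_i+v)\le M'$ whenever $\|v\|=\rho$. For such $v$, (6) yields
$$\langle p-\nabla f(x_i),v\rangle\le\theta_i+M'\rho^2/2=2\theta_i .$$
The subspace $V_i=E^\perp+\operatorname{span}\{\nabla f(x_i)\}$ has dimension at most $j_i$ and is the same for all cuts of the round. We have shown $\operatorname{dist}(p,V_i)^2\le4\theta_i^2/\rho^2=2\theta_iM'$. Using $\theta_i\le\delta_i$,
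$$4\operatorname{dist}(u,V_i)^2\le\frac{\delta_i^2}{\delta_{i+1}^2}\,(\beta_i+0.072),\qquad\beta_i:=\frac{32\sigma^2M_i\theta_i}{\delta_i^2}. \tag{7}$$
Also $\|p\|\le G$ gives $4m\|u\|^2\le64\Gamma^2$.

*Step 3: bounding the determinant.* We use $\det(I+UU^\top)=\det(I+U^\top U)$ and Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Let the columns of $U_i$ be the vectors $u$ from round $i$. Splitting the Gram matrix by rounds gives $\det Q\le\prod_i\det(I+4U_iU_i^\top)$. Splitting each factor along $V_i\oplus V_i^\perp$, and the second block by columns, gives
$$\det(I+4U_iU_i^\top)\le(65\Gamma^2)^{j_i}\prod_{u\text{ in round }i}\big(1+4\operatorname{dist}(u,V_i)^2\big).$$
By (7) and $\log(1+\beta)\le\sqrt\beta$, the logarithm of each factor in the product is at most $2\log(\delta_i/\delta_{i+1})+\sqrt{\beta_i}+0.072$. Sum over the rounds, divide by $T$, and use Lemma B.1 and $\delta_0/\delta_k\le\Gamma$:
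$$0.46\le\frac{\bar\jmath}m\log(65\Gamma^2)+\frac2k\log\Gamma+0.072+\frac1k\sum_i\sqrt{\beta_i}. \tag{8}$$

*Step 4: summing the progress.* We have
$$\sum_i\frac{\theta_i}{\delta_i^2}\le\sum_i\Big(\frac1{\delta_{i+1}}-\frac1{\delta_i}\Big)+\frac{k\xi}{\delta_k^2}\le\frac2{\delta_k}.$$
By Cauchy–Schwarz, the last term of (8) is at most $8\sigma\sqrt{\bar M/(k\delta_k)}$. Since $(\log65)/q\le0.07$,
$$0.3\le\frac{4\log\Gamma}q+16\sqrt{\frac{\bar MR^2}{mk^2\delta_k}} .$$
If the first term is at least $0.1$, then $\delta_k\le GRe^{-q/40}$. Otherwise the second is at least $0.2$, and $\delta_k\le6400\bar MR^2/(mk^2)$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Let $\chi=40\log(5GR/\epsilon)$. Take the smallest powers of two with
$$m\ge j\chi,\qquad k\ge\max\big\{\chi,\ 80R\sqrt{M/(m\epsilon)}\big\}.$$
With $j_i=j$, all three terms of (4) are at most $\epsilon$. This run occurs at the stage with
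$$2^s=T=mk=O\big(j\chi^2+R\sqrt{j\chi M/\epsilon}\big).$$
The stages up to this one perform $O(T\log T)$ line searches. By Lemma 3.1, each costs $O(\log(TGR/\epsilon))$ calls. This proves part 1.

For part 2, let $j$ attain the minimum in (2). Theorem 2.2 gives $H_{2j-1}(x,\rho)\le6\cdot10^4jL_j$ for all $x$ and $\rho$, and part 1 applies. ∎

**Proof of Proposition 4.2.** For part 1, run Algorithm 1 with the parameters above, target accuracy $\mu R^2/8$ and $G=4LR$. This costs $\tilde O(j\sqrt{\ell/\mu})$ calls and does not increase $f$. By strong convexity, the output is within $R/2$ of $x^*$. Restart from it with $R$ halved. Logarithmically many restarts reach accuracy $\epsilon$.

For part 2, we use the proximal reduction of Carmon et al. (2018). Given $x$ with $f(x)\le f(x_0)$, let $h(u)=f(u)+\nu\|u-x\|^2$. This function is $\nu$-strongly convex and $3L$-smooth, and its $j$-th eigenvalue is at most $3\ell$. Its minimizer is within $\|\nabla f(x)\|/\nu\le\sqrt{2L\Delta}/\nu$ of $x$.

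By part 1 with accuracy $\epsilon^2/(24L)$, $\tilde O(j\sqrt{\ell/\nu})$ calls find $x'$ with $h(x')\le h(x)$ and $\|\nabla h(x')\|\le\epsilon/2$. If $\|\nabla f(x')\|>\epsilon$, then $2\nu\|x'-x\|\ge\epsilon/2$, and so
$$f(x')\le f(x)-\nu\|x'-x\|^2\le f(x)-\frac{\epsilon^2}{16\nu}.$$
Repeat from $x'$. This decrease can occur at most $16\nu\Delta/\epsilon^2$ times. ∎

## D Proofs for Section 5

We smooth a maximum of $N=2^n$ coordinates at every dyadic scale. At scale $r$, the main smoothing term for a block of $r$ coordinates switches on only when later blocks carry enough weight. This leaves few sharp directions at each point, while an oracle call still reveals only one new coordinate.

### D.1 Construction

Let $\mathcal S=\{\alpha\in\mathbb R^N:\alpha\ge0,\ \|\alpha\|_1\le1\}$, and let $r$ range over $1,2,4,\dots,N$. Define
$$\psi_r(a)=\int_0^a(1-rt)_+\,dt .$$
For $a\ge0$, this function is concave, non-decreasing and 1-Lipschitz. It equals $a-ra^2/2$ on $[0,1/r]$.

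Let $\mathcal B_r$ partition $\{1,\dots,N\}$ into consecutive blocks of size $r$. For $B\in\mathcal B_r$, put
$$\Phi_B(\alpha)=\sum_{i\in B}\psi_r(\alpha_i),\qquad\tau_B(\alpha)=\sum_{i>\max B}\alpha_i .$$
The smoothing term is the concave function
$$W(\alpha)=\sum_r\Big[\sum_{i=1}^N\psi_{r^2}(\alpha_i)+r\sum_{B\in\mathcal B_r}\min\{\Phi_B(\alpha),\tau_B(\alpha)\}\Big].$$
Set $A=3(n+1)N$ and define offsets by
$$b_N=A,\qquad b_{i-1}-b_i=n+2+\sum_{r\,\mid\,i-1}r\quad(2\le i\le N).$$
Each of the $n+1$ scales contributes at most $N$ to $b_1-b_N$, so $b_1-b_N\le(2n+3)N$. Therefore
$$A\le b_i\le2A,\qquad0\le W(\alpha)\le(n+2N)\|\alpha\|_1\le(A-1)\|\alpha\|_1. \tag{9}$$
Finally, let
$$F(z)=\max_{\alpha\in\mathcal S}\ \langle\alpha,z+b\rangle+W(\alpha). \tag{10}$$
The term $\sum_i\psi_1(\alpha_i)$ makes $W$ 1-strongly concave. So the maximizer $\alpha(z)$ is unique, is 1-Lipschitz in $z$, and equals $\nabla F(z)$. In particular, $F$ is convex and 1-Lipschitz. By (9),
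$$F\ge0,\qquad F(z)\ge z_N+A,\qquad F(z)=0\ \text{ if }\max_iz_i\le1-3A. \tag{11}$$

**Lemma D.1.** *If $|z_i|\le1/4$ for all $i\ge t$, then $\alpha_i(z)=0$ for all $i>t$.*

*Proof.* Suppose the last non-zero coordinate of $\alpha(z)$ is $i>t$. Move a small mass $\eta$ from $i$ to $i-1$. The linear term in (10) gains at least $(b_{i-1}-b_i-\frac12)\eta$. The terms $\psi_{r^2}$ lose at most $(n+1)\eta$ in total.

Fix a scale $r$. Terms for blocks that end before $i-1$ do not change. The block containing $i$ and all later blocks have $\tau_B=0$, so their terms stay zero. One more block remains exactly when $r\mid i-1$, namely the block ending at $i-1$. There $\Phi_B$ does not decrease and $\tau_B$ drops by $\eta$, so the loss is at most $r\eta$.

By the choice of $b$, the net gain is at least $\eta/2$. This contradicts optimality. ∎

**Lemma D.2.** *For every $r$ and $\bar\alpha\in\mathcal S$, there is a set $I$ omitting at most $(2n+2)r$ coordinates such that $W(\alpha)+\frac{r^2}2\|\alpha_I\|^2$ is concave near $\bar\alpha$ in $\mathcal S$.*

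*Proof.* Evaluate all quantities at $\bar\alpha$, and let $m_B=\sum_{i\in B}\bar\alpha_i$. Call $B\in\mathcal B_r$ *exposed* if $\Phi_B\ge\tau_B$ and $m_B\ge r^{-2}$.

An exposed block has $m_B\ge\Phi_B\ge\tau_B$. So the quantity $m_B+\tau_B$ drops by at least a factor of two from one exposed block to the next. It stays in $[r^{-2},1]$, so there are at most $2n+1$ exposed blocks.

Let $I$ omit the exposed blocks and the at most $r$ coordinates with $\bar\alpha_i\ge1/r$. Take $i\in I$, lying in block $B$.

- If $\Phi_B<\tau_B$, then near $\bar\alpha$ the block term equals $r\Phi_B$, which includes the summand $r\psi_r(\alpha_i)$.
- Otherwise $\bar\alpha_i\le m_B<r^{-2}$, and we use the summand $\psi_{r^2}(\alpha_i)$.

In both cases the summand has second derivative $-r^2$ in $\alpha_i$ near $\bar\alpha$. All remaining summands are concave. ∎

### D.2 The Hessian Spectrum

Cover the compact set $\mathcal S$ by the neighborhoods of Lemma D.2. By the Lebesgue number lemma, there is $\eta\in(0,1/8]$ such that, for every $r$ and $z$, one set $I$ works at all points of $\mathcal S$ within distance $2\eta$ of $\alpha(z)$. Let
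$$\tilde F(z)=\mathbb E\,F(z+\zeta),$$
where $\zeta$ has a smooth symmetric density supported on $\|\zeta\|\le\eta$. Then $\tilde F$ is convex, $C^\infty$ and 1-Lipschitz. By (11), it attains its minimum value $0$ at $-3A\mathbf 1$, and $\tilde F(z)\ge z_N+A$.

**Lemma D.3.** *At every point, the $j$-th largest eigenvalue of $\nabla^2\tilde F$ is at most $16(n+1)^2/j^2$.*

*Proof.* Fix $r$, $z$ and the corresponding set $I$. Let $z'=z+\zeta$, and let $v$ be supported on $I$ with $\|v\|\le\eta$. Both $\alpha'=\alpha(z')$ and $\alpha''=\alpha(z'+v)$ lie within $2\eta$ of $\alpha(z)$. Optimality of $\alpha'$ and Lemma D.2 give
$$\langle\alpha'',z'+b\rangle+W(\alpha'')\le F(z')-\tfrac{r^2}2\|(\alpha''-\alpha')_I\|^2 .$$
Adding $\langle\alpha'',v\rangle$ and using Young's inequality,
$$F(z'+v)\le F(z')+\langle\nabla F(z'),v\rangle+\frac{\|v\|^2}{2r^2}.$$
Averaging over $\zeta$ gives the same inequality for $\tilde F$ at $z$. So the $j$-th eigenvalue is at most $r^{-2}$ whenever $j>(2n+2)r$.

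If $2n+2<j\le N$, the largest such $r$ is at least $j/(4n+4)$, which proves the claim. If $j\le2n+2$, the claim follows because $\nabla\tilde F$ is 1-Lipschitz. ∎

### D.3 Oracle Lower Bounds

**Proof of Theorem 5.1.** Take $x_0=0$ and $s=R/(3A\sqrt N)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^d$, define
$$f(x)=\frac{2\epsilon}A\,\tilde F(U^\top x/s).$$
Its minimum value is $0$, attained at $-3AsU\mathbf 1$, which has norm $R$. Its Lipschitz constant is at most $2\epsilon/(As)=6\sqrt N\epsilon/R$.

For $j>N$ we have $\lambda_j(x)=0$. For $j\le N\le N^*/2$, the definition (2) gives $L_j\ge(N^*)^2\epsilon/(4j^2R^2)$. By Lemma D.3 and the assumption on $N$,
$$\lambda_j(x)\le\frac{2\epsilon}{As^2}\cdot\frac{16(n+1)^2}{j^2}=\frac{864(n+1)^3N^2\epsilon}{j^2R^2}\le L_j .$$

Let $f_t$ be defined like $f$, with the maximum in (10) restricted to $\alpha$ supported on $\{1,\dots,t\}$. It depends only on $u_1,\dots,u_t$. By Lemma D.1, $f$ and $f_t$ have the same value and gradient at every $x$ satisfying
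$$|\langle u_i,x\rangle|\le s/8\quad\text{for all }i\ge t. \tag{12}$$
Adding calls if necessary, write $x^{(1)},\dots,x^{(N-1)}$ for the queries and $x^{(N)}$ for the output. Simulate the method by answering its $t$-th query with $f_t$. In this simulation, $x^{(t)}$ depends only on $u_1,\dots,u_{t-1}$ and the method's randomness. If every $x^{(t)}$ satisfies (12), the simulation is the true run on $f$, and
$$f(x^{(N)})\ge\frac{2\epsilon}A\Big(A-\frac18\Big)>\epsilon .$$

For a deterministic method, choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and $x^{(1)},\dots,x^{(t)}$. This is possible when $d\ge2N$, and it ensures (12).

For a randomized method, draw $U$ uniformly. Then $\mathbb E\langle u_i,x^{(t)}\rangle^2\le D^2/(d-N)$ for $i\ge t$. By Markov's inequality and a union bound, all the conditions (12) hold with probability at least $1/2$ once $d\ge N+128N^2D^2/s^2$. Hence some fixed $U$ makes the method fail with probability at least $1/2$. ∎

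**Proof of Corollary 5.2.** For part 1, let $j'=\lceil j/2\rceil$. Set $L_i=\infty$ for $i<j'$ and $L_i=M/(6\cdot10^4j')$ otherwise. By Theorem 2.2, the hard functions for this spectrum satisfy $H_j\le H_{2j'-1}\le M$. Moreover, $N^*$ is of order $j+R\sqrt{jM/\epsilon}$.

For part 2, put $\kappa=LR^2/\epsilon\ge1$, so that $N^*=\min_j(j+j^{1-a/2}\sqrt\kappa)$. If $a\le2$, the minimum is at $j=1$. If $a>2$, the two terms balance at $j=\kappa^{1/a}$. In both cases $N^*$ is of order $\kappa^{1/\max\{2,a\}}$, and Theorems 4.1 and 5.1 apply. ∎
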